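# Sampled bang-bang Lyapunov control of finite-dimensional quantum systems: convergence, traps and time-reversal symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bang-bang Lyapunov control of a closed quantum system can stall in a high-frequency oscillation. A digital controller, however, switches only at multiples of a sampling period $\tau$. This paper determines the long-time effect of the resulting oscillation, for pure states and one control field that couples the target eigenstate to all other levels. We assume small $\tau$, nonresonance conditions, and either a weak field or a sufficiently high initial fidelity. For real Hamiltonians the stall disappears: any fixed fidelity below one is reached in time $O(1/\tau)$, and the worst-case final infidelity is $\tau^{2+o(1)}$. For complex Hamiltonians, the fidelity can be held away from one only on plateaus, which belong to eigenstates of the Hamiltonian at $\pm1/3,\pm1/5,\dots$ of the field bound. Plateaus occur whenever an explicit cubic expression in the couplings is nonzero. For three levels, this happens exactly when time-reversal symmetry is broken. For two levels, we give an explicit error bound for every field strength and every $\tau$ below half a Rabi period. The bound is exact for all but countably many $\tau$.

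## 1 Introduction

Lyapunov methods generate control fields for quantum systems by simulating a feedback law, and the fields are then applied in open loop [1]. Under an amplitude constraint, the Lyapunov function decreases fastest under a bang-bang law [2,3]. The drawback of this law is a regime of fast switching, in which the Lyapunov function was observed to almost stop decreasing [3]. For two-level systems, Wang et al. [4] related the fidelity reached before this regime to the field strength. Kuang, Dong and Petersen [5] gave a sufficient condition for an oscillation with an infinitesimal period, and noted the difficulty of treating $N$ levels. Both papers recover convergence by changing the control law.

An infinitesimal period does not occur in a fixed-step simulation or a waveform generator. There the sign is evaluated every $\tau$ units of time and held in between. This raises a question that, to our knowledge, has not been studied: *if the bang-bang law is left unchanged and run on a clock, where does the state end up?*

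Periodic switching patterns and steady-state bounds are known for sampled sliding-mode controllers [6,7]. Those controllers are designed so that the sliding motion is asymptotically stable. Here the sliding motion conserves the fidelity, so the outcome is decided by the sampling error itself.

We show that the answer depends on time-reversal symmetry. Let $\mathcal E(\tau)$ be the worst-case final infidelity. Under Conditions (C1)–(C3) of Section 2, real Hamiltonians give $\mathcal E(\tau)=\tau^{2+o(1)}$ (Theorem 9), so the limits $\tau\to0$ and $t\to\infty$ do not commute. Under the same conditions, the only obstacles for complex Hamiltonians are explicit periodic orbits of odd period (Theorem 7). These orbits keep $\mathcal E(\tau)$ bounded away from zero whenever the quantity $\chi$ in (14) is nonzero (Theorem 10).

Three ideas from other areas are used. The fast dynamics is that of a first-order sigma-delta modulator [8]. The two-level map is a spherical relative of the piecewise rotations in [9]. The accuracy estimate forces small integer differences to vanish, as in the counting of lattice points on arcs [10].

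Section 2 gives the model, and Section 3 constructs a Lyapunov function for the sampled system. Section 4 classifies the long-time behavior, and Section 5 examines the role of time reversal. Two-level systems are treated in Section 6. Sections 7 and 8 contain examples and conclusions.

**Notation**

- $\langle\cdot,\cdot\rangle$: the inner product, antilinear in its first argument;
- $\|\cdot\|$: the Euclidean or induced norm, so that $\|\rho-\rho'\|^2=1-\mathrm{tr}(\rho\rho')$ for pure states;
- $C,c$: positive constants, independent of $\tau$ and the initial state, which may change from line to line;
- $\mathrm{sgn}$: the sign function, with $\mathrm{sgn}\,0=0$.

In proofs by contradiction we consider sequences of trajectories with $\tau\to0$. We suppress the sequence index and pass to subsequences without comment.

## 2 System model and sampled control law

### 2.1 Model

Consider a pure state $\rho=\psi\psi^\dagger$ of the $N$-level system
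$$\dot\rho=-i[H(u),\rho],\qquad H(u)=H_0+uH_1,\qquad |u|\le S,\tag{1}$$
where $H_0=\mathrm{diag}[\lambda_1,\dots,\lambda_N]$ and $H_1$ is Hermitian. The target is $\rho_f=ff^\dagger$, where $f$ is a basis vector; we also write $f$ for its index. Subtracting multiples of the identity, we take $\lambda_f=(H_1)_{ff}=0$. Put $r=H_1f$ and $A=i[H_1,\rho_f]$.

The fidelity $F=\mathrm{tr}(\rho_f\rho)$ satisfies
$$\dot F=uy,\qquad \dot y=a-bu,$$
where
$$\begin{aligned}y&=\mathrm{tr}(A\rho)=2\Im\big(\psi_f^*\langle r,\psi\rangle\big),\\ a&=-2\Re\big(\psi_f^*\langle H_0r,\psi\rangle\big),\\ b&=2\Re\big(\psi_f^*\langle H_1r,\psi\rangle\big)-2|\langle r,\psi\rangle|^2 .\end{aligned}\tag{2}$$

With the Lyapunov function constructed in [5], the bang-bang law is $u=S\,\mathrm{sgn}\,y$. Near the target we have $|a|<Sb$. A Filippov solution that reaches $y=0$ there slides with $u=a/b$, and its fidelity never changes again.

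We study the sampled law
$$u(t)=Ss_n,\qquad s_n=\mathrm{sgn}\,y(\rho_n),\qquad n\tau\le t<(n+1)\tau,\tag{3}$$
where $\rho_n=\rho(n\tau)$. Write $U_s=e^{-i\tau H(sS)}$. For a fixed $F_0\in(0,1)$, define
$$\mathcal E(\tau)=\sup_{F(0)\ge F_0}\ \limsup_{t\to\infty}\,\big(1-F(t)\big).$$

We call the system *real* if the phases of the basis vectors can be chosen so that $H_1$ is real, and we then make this choice. This is time-reversal symmetry. Replacing $H_1$ by $-H_1$ reverses the signs of $u$, $y$ and $a$ and leaves the trajectories unchanged. We use this freedom to fix signs.

### 2.2 Conditions on the system

**(C1)** The $\lambda_j$ are distinct, no three of them form an arithmetic progression, and $r_j\ne0$ for all $j\ne f$.

**(C2)** For every $v=\pm S/q$ with $q$ odd, no eigenvector of $H(v)$ is orthogonal to $f$, and no three eigenvalues of $H(v)$ form an arithmetic progression.

**(C3)** No solution of (1) on $[0,1]$, with measurable $u$, satisfies $F\ge F_0$ and $y\equiv b\equiv0$.

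Condition (C1) is a slightly stronger form of the conditions in [5]. It makes the numbers $|\lambda_j|$, $j\neq f$, distinct and nonzero. Consequently,
$$y\equiv0\ \text{ on an interval where }u\equiv0\quad\Longrightarrow\quad F\in\{0,1\}.\tag{4}$$
Condition (C2) implies that $H(v)$ has simple spectrum.

**Lemma 1.** *Assume (C1).*

i) *Condition (C2) holds for all $S$ outside a discrete set, and for all sufficiently small $S$.*

ii) *For sufficiently small $S$, Condition (C3) holds for every $F_0>0$.*

iii) *Let $\kappa_0=\|H_1r-\|r\|^2f\|/\|r\|^2$. If $2F_0-1>\kappa_0/\sqrt{4+\kappa_0^2}$, then (C3) holds for every $S$.*

**Proof.** i) The requirements on $H(v)$ fail only at zeros of two polynomials in $v$. These are $\det[f,H(v)f,\dots,H(v)^{N-1}f]$ and the product of $E_j+E_k-2E_l$ over distinct indices, where the $E_j$ are the eigenvalues. By (C1) and first-order perturbation theory, neither vanishes for small $v\ne0$. So only finitely many $v$ are excluded.

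ii) Otherwise, letting $S\to0$ gives a free motion with $y\equiv b\equiv0$. By (4), $F$ is $0$ or $1$. If $F=1$, then $b=2\|r\|^2\ne0$. If $F=0$, then $b=-2|\sum_jr_j^*\psi_j(0)e^{-i\lambda_jt}|^2\not\equiv0$.

iii) By (2), $b\ge2\|r\|^2\big(2F-1-\kappa_0\sqrt{F(1-F)}\big)$, which is positive for $F\ge F_0$. ∎

## 3 Lyapunov function and periodic control patterns

Condition (C1) is assumed throughout Sections 3–5.

### 3.1 Construction of the Lyapunov function

The fidelity need not be monotone under (3). We measure the state against the orbit of the alternating control instead.

Write $U_-U_+=e^{-2i\tau K(\tau)}$, where $K$ is analytic and $K(0)=H_0$. Let $\Pi_+(\tau)$ be the eigenprojector of $K(\tau)$ with $\Pi_+(0)=\rho_f$. Put $\Pi_-=U_+\Pi_+U_+^\dagger$ and $\Pi_0=(\Pi_++\Pi_-)/2$. Then $U_s\Pi_sU_s^\dagger=\Pi_{-s}$ for $s=\pm1$.

Changing the sign of $\tau$ turns $U_-U_+$ into $(U_+U_-)^{-1}$, so $\Pi_-(\tau)=\Pi_+(-\tau)$. Therefore
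$$\Pi_0=\rho_f+O(\tau^2),\qquad \Pi_+-\Pi_-=\tau SA+\tau^3R,\tag{5}$$
with $R=R(\tau)$ bounded. Define
$$w_n=\mathrm{tr}(\Pi_{s_n}\rho_n),\qquad z_n=y(\rho_n)/\tau,\qquad g_n=(s_{n-1}+s_n)z_n .$$
Then $w_n=F(\rho_n)+O(\tau)$, and the *gain* $g_n=|z_n|+s_{n-1}z_n$ is nonnegative. We call $n$ a *break* if $s_{n-1}s_n\ne-1$.

**Lemma 2.** *We have*
$$w_n-w_{n-1}=\tfrac12S\tau^2g_n+\delta_n,\qquad \delta_n=O(\tau^3),\tag{6}$$
*with the following properties.*

i) *If $n$ is not a break, then $g_n=\delta_n=0$.*

ii) *If $s_{n-1}=s_n=1$, then $\delta_n=\tau^3\mathrm{tr}(R\rho_n)$.*

iii) *For a real system, $\delta_n=O(\tau^3\|\rho_n-\rho_f\|)$.*

iv) *We always have $|z_n|\le g_n+C$, and $|z_n|\le g_n$ at a break.*

**Proof.** If $s_{n-1}\ne0$, then $w_{n-1}=\mathrm{tr}(\Pi_{-s_{n-1}}\rho_n)$. So (5) gives (6) with $\delta_n=\frac12(s_{n-1}+s_n)\tau^3\mathrm{tr}(R\rho_n)$. If $s_{n-1}=0$, there is the additional term
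$$\mathrm{tr}\big((\Pi_0-\rho_f)(\rho_n-\rho_{n-1})\big)=O(\tau^3\|\rho_n-\rho_f\|).$$
For a real system, $\Pi_-$ is the complex conjugate of $\Pi_+$. Then $R$ is Hermitian and purely imaginary, so $\mathrm{tr}(R\rho_f)=0$. This proves i)–iii).

At a break, $s_{n-1}z_n\ge0$. At any other index, $z_{n-1}$ and $z_n$ have opposite signs, so $|z_n|\le|z_n-z_{n-1}|\le C$. ∎

In particular, $w_n$ loses at most $C\tau^2$ over a time window of fixed length.

### 3.2 Patterns without gain

Over a few steps, $a$ and $b$ are nearly constant. The next lemma finds the patterns along which the limiting recursion has no gain.

**Lemma 3.** *Let $b\ne0$ and $|a|\le S|b|$ be constants. Suppose that $z_n\in\mathbb R$ and $s_n\in\{0,\pm1\}$ satisfy, for all $n\in\mathbb Z$,*
$$z_{n+1}=z_n+a-Sbs_n,\qquad s_nz_n=|z_n|,\qquad s_nz_{n+1}=-|z_{n+1}|.\tag{7}$$
*Then $a=0$, or $a/b=\pm S/q$ with $q$ odd. In the second case, $b<0$ forces $q=1$.*

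*If $b>0$ and $a/b=S/q$, then up to a shift the sequences $s_n$ and $x_n=z_n/(Sb)$ are $q$-periodic, with*
$$s_j=(-1)^j,\qquad x_j=\begin{cases}j/q,&j\text{ even},\\ j/q-1,&j\text{ odd},\end{cases}\qquad 0\le j<q.\tag{8}$$

**Proof.** By symmetry, let $\mu=a/(Sb)>0$. The value $s_n=0$ would give $z_n=z_{n+1}=0$ and $a=0$, so $s_n=\pm1$. Since $s_n(z_{n+1}-z_n)\le0$, the case $b<0$ forces $s_n\mu=1$.

Let $b>0$. If $s_n=1$, then $0\le x_n\le1-\mu$. Hence $x_n\le1-\mu$ for all $n$. If $s_n=-1$, then $0\le x_{n+1}\le1-\mu$, so $-1-\mu\le x_n\le-2\mu$. It follows that $x_n$ is bounded and that every $-1$ is followed by $+1$.

Each alternating pair of steps adds $2\mu$ to $x_n$. So the event $s_{n-1}=s_n=1$ occurs infinitely often in both directions, and it forces $x_n=0$. Between two successive such indices the signs are $+,-,\dots,+$. This word has odd length $q$, and $q\mu-1=0$. ∎

### 3.3 Dressed states and traps

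A *dressed state* is an eigenstate $\phi$ of $H(v)$, where $v=\pm S/q$ and $q$ is odd. As $q\to\infty$, the fidelities of the dressed states tend to $0$ or $1$. Under (C2), any compact fidelity interval inside $(0,1)$ therefore contains only finitely many of them.

For $v>0$, the word in (8) has the propagator
$$M_q=U_+(U_-U_+)^{(q-1)/2}.$$
For $v<0$ we reverse the signs. We have $M_q=e^{-iq\tau H'}$ with $H'=H(v)+O(\tau)$. When the eigenvalue of $\phi$ is simple, let $\phi_\tau$ be the eigenstate of $H'$ near $\phi$.

**Definition.** The dressed state $\phi$ is a *trap* at the period $\tau$ if $b(\phi)>0$ and $v\,y(\phi_\tau)>0$.

If $q=1$, then $\phi_\tau=\phi$ and $y(\phi)=0$. Thus a trap has $q\ge3$.

**A real system has no traps.** Indeed, $M_q$ is then a palindromic product of symmetric matrices. So $H'$ is real, $\phi_\tau$ is real, and $y(\phi_\tau)=0$.

Let $X_1$ denote differentiation along the flow of $H_1$, and put $J=X_1a$.

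**Lemma 4.** *For a dressed state with a simple eigenvalue,*
$$y(\phi_\tau)=\frac{S^2-v^2}{12v}\,J(\phi)\,\tau^2+O(\tau^3).\tag{9}$$
*If $\phi$ is a trap and $\tau$ is small, then all initial states in a ball about $\phi_\tau$ produce a $q$-periodic control and stay within $C\tau$ of $\phi$.*

**Proof.** Apply the word to $\phi_\tau$, with field values $u_0,\dots,u_{q-1}$ and sampled values $y_0,\dots,y_q=y_0$. The total change of $F$ is zero. At $\phi$, the vector field of $H(u)$ equals $(u-v)X_1$. The trapezoidal rule for $\dot F=u_jy$ therefore gives
$$0=\frac\tau2\sum_ju_j(y_j+y_{j+1})-\frac{\tau^3}{12}\sum_ju_j(u_j-v)\big(X_1a-u_jX_1b\big)(\phi)+O(\tau^4).$$
The first term telescopes to $\tau qv\,y_0$. Also $\sum u_j(u_j-v)=q(S^2-v^2)$ and $\sum u_j^2(u_j-v)=0$. This proves (9).

Let $\phi$ be a trap with $v>0$. Then $y_0>0$. Since $a(\phi)=vb(\phi)$, we have $y_j=\tau Sb(\phi)(x_j+o(1))$, with $x_j$ as in (8). All the signs agree strictly with the word, so the orbit obeys (3). Unitary maps preserve distances, so a ball of initial states follows the same word forever. ∎

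**Lemma 5.** *Let $(\bar H,\phi)$ be $(H_0,\rho_f)$, or let it be $(H(v),\phi)$ for a dressed state under (C2). There are $T_\phi,c>0$ with the following property. Let $H'$ be Hermitian and near $\bar H$, with eigenstate $\phi'$ near $\phi$. Let $\rho$ be near $\phi$, and let $\sigma>0$ be small. Then for some $t\in\sigma\mathbb Z\cap[0,T_\phi]$,*
$$y\big(e^{-iH't}\rho\,e^{iH't}\big)\le y(\phi')-c\|\rho-\phi'\|.$$

**Proof.** Let $e_k$ be the eigenvectors of $H'$, with eigenvalues $E_k$ and with $e_0$ representing $\phi'$. Write $\psi\propto e_0+\sum_{k\ne0}c_ke_k$. Up to terms quadratic in the $c_k$, the difference of the two values of $y$ is
$$2\Re\sum_{k\ne0}c_k^*\langle e_k,Ae_0\rangle e^{i(E_k-E_0)t}.$$

Take first $H'=\bar H$. The numbers $|E_k-E_0|$ are distinct and nonzero. The matrix elements are nonzero, by (C1) in the first case, and by (C2) and $vA=i[H(v),\rho_f]$ in the second. For $(c_k)\neq0$, the sum is thus a nonzero trigonometric polynomial of mean zero. It takes a negative value at some $t>0$. Compactness of the unit sphere of vectors $(c_k)$ and continuity give the result. ∎

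## 4 Stability of the sampled control

Assume (C1)–(C3). By compactness, (C3) remains true with a slightly smaller number $F_-\in(0,F_0)$ in place of $F_0$. Fix $F_+\in(F_-,1)$. Let $\mathcal D$ be the finite set of dressed states with fidelity in $[F_-,F_+]$. Put $T=3+\max_{\mathcal D}T_\phi$, with $T=3$ if $\mathcal D$ is empty, and $m=\lceil T/\tau\rceil$.

**Proposition 6.** *There are $C,c>0$ such that, for small $\tau$ and $w_0\in[F_-,F_+]$:*

i) *$w_m-w_0\ge c\tau$, unless $|w_0-F(\phi)|\le C\tau$ for some $\phi\in\mathcal D$;*

ii) *$w_m-w_0\ge c\tau^2$, unless $|w_0-F(\phi)|\le C\tau$ for some trap $\phi\in\mathcal D$.*

**Proof.** Take a sequence with $w_m-w_0\le o(\tau)$. Steps 1–3 show that it converges to some $\phi\in\mathcal D$ with $w_0=F(\phi)+O(\tau)$, which proves i). Step 4 shows that $\phi$ is a trap if $w_m-w_0\le o(\tau^2)$, which proves ii).

*Step 1: the limit is a dressed state.* By (6), we have $\sum g_n=o(1/\tau)$ and $w_n=w_0+o(\tau)$ on the window. The trajectories converge uniformly, and the controls weakly, to a solution of (1). Lemma 2 iv) gives $\int|y|\,dt\to0$. The limit therefore has $y\equiv0$, constant $F\in[F_-,F_+]$, and $a=bu$ almost everywhere.

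Choose $L\to\infty$ and $\delta\to0$ sufficiently slowly. Call $n\in[L+1,m-L]$ *quiet* if $g_j\le\delta$ for $|j-n|\le L$. Then all but $o(1/\tau)$ indices are quiet. Around any sequence of quiet indices with $n\tau\to t$, the shifted sequences $(z_j,s_j)$ are bounded at each position. They converge to a solution of (7) with the coefficients $a(t),b(t)$ of the limit. Every $t$ arises in this way.

By (C3), the set $\{t:b(t)\ne0\}$ is nonempty. On a component of it, $a/b$ is continuous and, by Lemma 3, takes values in a countable set. So $u$ equals a constant $v$ there. By (4), $v\ne0$, and hence $v=\pm S/q$.

On this component, $\psi_f(t)=\sum_kc_k\langle f,e_k\rangle e^{-iE_kt}$ has constant modulus, where $e_k,E_k$ are the eigenvectors and eigenvalues of $H(v)$. Comparing the largest and smallest frequencies shows that only one term is nonzero. By (C2), the state is a dressed state $\phi$. Thus $b$ is constant on the component, which must be the whole window. We take $v>0$.

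*Step 2: $b(\phi)>0$.* Otherwise $q=1$ and $a(\phi)=Sb(\phi)<0$. Near $\phi$ we then have $\dot y\le-c$ whenever $u\le0$. If $y(\rho_n)\le0$ at a time $n\tau\le T-1$, then $y$ decreases at this rate for the rest of the window. This contradicts $y\to0$. So $u=S$ and $y(\rho_n)>0$ up to time $T-1$, which contradicts Lemma 5 with $H'=H(S)$.

*Step 3: the distance is $O(\tau)$.* Let $n_0$ be the first quiet index, so $n_0\tau\to0$. Let $d\to0$ be the maximum of $\|\rho(t)-\phi\|$ on $[n_0\tau,m\tau]$. The numbers $x_n=z_n/(Sb(\phi))$ satisfy
$$x_{n+1}=x_n+1/q-s_n+\eta_n,\qquad |\eta_n|\le Cd.\tag{10}$$
At quiet indices, $x_n$ is within $o(1)$ of the values in (8).

If $|x_n|\ge3$, then $n$ is not quiet and $|x_{n+1}|\le|x_n|+Cd$. Otherwise $|x_{n+1}|\le6$. Hence $|x_n|\le6+o(d/\tau)$ for $n\geq n_0$. Next,
$$\sin(2\pi qx_{n+1})-\sin(2\pi qx_n)=2\pi q\,\eta_n\cos\big(2\pi qx_n+O(d)\big),$$
and the cosine is $1-o(1)$ at quiet indices. Summing shows that all partial sums of the $\eta_n$ are $O(1)+o(d/\tau)$. By (10), both $y$ and $\int_{n_0\tau}^t(u-v)\,dt'$ are $O(\tau)+o(d)$.

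An integration by parts in Duhamel's formula shows that $\rho(t)$ differs by $O(\tau)+o(d)$ from the evolution of $\rho_{n_0}$ under $H(v)$. Lemma 5 gives $\|\rho_{n_0}-\phi\|=O(\tau)+o(d)$. Hence $d=O(\tau)+o(d)$, that is, $d=O(\tau)$. This yields $w_0=F(\phi)+O(\tau)$.

*Step 4: passage through a dressed state that is not a trap.* Suppose that $w_m-w_0\le o(\tau^2)$ and $y(\phi_\tau)\le0$. Conjugation by $M_q$ fixes $\phi_\tau$ and maps $\Pi_+$ to $\Pi_-$. So $\mathrm{tr}\big((\Pi_+-\Pi_-)\phi_\tau\big)=0$, and (5) gives
$$\tau^3\mathrm{tr}(R\phi_\tau)=-\tau Sy(\phi_\tau)\ge0.$$
At a quiet break we have $s_{n-1}=s_n=1$, so $\delta_n\ge-o(\tau^3)$ by Lemma 2 ii). The indices that are not quiet contribute $o(\tau^2)$ in total. Thus (6) gives $\sum g_n\to0$.

Lemma 3 now applies around every index with $1\le n\tau\le T-1$. The control therefore repeats the word (8) throughout this interval, and $y>0$ at the start of each word. This contradicts Lemma 5 with $\sigma=q\tau$ and $\phi'=\phi_\tau$. ∎

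**Theorem 7.** *Consider the system (1) with the control (3), under (C1)–(C3). Let $0<\varepsilon<1-F_0$. There are $C,\tau_0>0$ such that the following hold for $\tau<\tau_0$ and $F(0)\ge F_0$.*

i) *Either $F(t)\ge1-\varepsilon$ for all large $t$, or there is a trap $\phi$ with $F_0\le F(\phi)\le1-\varepsilon$ such that $|F(t)-F(\phi)|\le C\tau$ for all large $t$.*

ii) *If no trap has fidelity in $[F_0,1-\varepsilon]$, then $F(t)\ge1-\varepsilon$ for all $t\ge C/\tau$.*

*Conversely, each trap with fidelity in this interval holds an open set of trajectories within $C\tau$ of itself forever.*

**Proof.** Choose $F_-<F_0$ and $F_+>1-\varepsilon$ so that all states of $\mathcal D$ have fidelity in $[F_0,1-\varepsilon]$. Consider the sequence $w_{km}$, $k\ge0$. It falls by at most $C\tau^2$ per step. Within $[F_-,F_+]$ it rises by at least $c\tau^2$ per step, except in the zones of width $O(\tau)$ about the trap fidelities. So once it passes a level in $(F_-,F_+]$ that is at distance at least $\tau$ from these zones, it never falls more than $C\tau^2$ below that level.

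If the sequence reaches $F_+$, the first alternative in i) follows. Otherwise it enters some trap zone infinitely often, and it is eventually confined within $O(\tau)$ of that zone. Intermediate times are covered by
$$w_{km}-C\tau^2\le w_n\le w_{(k+1)m}+C\tau^2,\qquad km\le n\le(k+1)m,$$
and by $F=w_n+O(\tau)$.

If there are no traps, the sequence rises by $c\tau$ per step outside finitely many zones of width $O(\tau)$, and by $c\tau^2$ inside them. It reaches $F_+$ in $O(1/\tau)$ steps. The converse is Lemma 4. ∎

**Remark.** The order $1/\tau$ cannot be improved. Start near the target with $y=0$. Since $|a|<Sb$ there, $z_n$ stays bounded. By (6), the fidelity changes by at most $C\tau(1+t)$ for $t\le1/\tau$.

## 5 Accuracy and time-reversal symmetry

### 5.1 Real Hamiltonians

Theorem 7 gives $\mathcal E(\tau)\to0$ for real systems. To find its order, we need an estimate that is uniform near the target. Let $T=T_{\rho_f}+1$ and $m=\lceil T/\tau\rceil$.

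**Proposition 8.** *Let the system be real, and let $0<\gamma<1$. There are $c,\epsilon_0>0$ such that, for small $\tau$,*
$$\epsilon:=\sqrt{1-w_0}\in[\tau^{1-\gamma},\epsilon_0]\quad\Longrightarrow\quad w_m-w_0\ge c\tau^2\epsilon .$$

**Proof.** Otherwise there is a sequence with $\epsilon\to0$ and $w_m-w_0\le o(\tau^2\epsilon)$. Put $h=\tau/\epsilon$, so that $h\le\epsilon^\gamma$. By (6), $w_n=w_0+O(\tau^2)$, so $\|\rho(t)-\rho_f\|\sim\epsilon$ on the window. Lemma 2 then gives $\sum g_n=O(\epsilon)$ and $z_n=O(1)$. We will show that the control is periodic, which time reversal forbids.

*Step 1: the rescaled motion.* Write $\psi\propto f+\epsilon\zeta$ with $\zeta\perp f$, so that $\|\zeta\|\to1$. Define
$$\ell(\zeta)=2\Im\langle r,\zeta\rangle,\qquad\alpha(\zeta)=\ell(-iH_0\zeta),\qquad b_0=2\|r\|^2.$$
Then $y=\epsilon F\ell(\zeta)$, $a=\epsilon F\alpha(\zeta)$ and $b=b_0+O(\epsilon)$. If $B$ is the compression of $H_1$ to $f^\perp$, then
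$$\dot\zeta=-iH_0\zeta-iu\big(r/\epsilon+B\zeta+O(\epsilon)\big).$$

Let $\Sigma=\ker\ell$. This is the orthogonal complement of $ir$ in $f^\perp$ for the real inner product $\Re\langle\cdot,\cdot\rangle$. Let $Z$ be the compression of $-iH_0$ to $\Sigma$, which is skew-symmetric. From
$$z_{n+1}=z_n-Sb_0s_n+O(\epsilon)\tag{11}$$
we get $\int_0^tu\,dt'=O(\epsilon)$, so $u\to0$ weakly. Also $\ell(\zeta)=O(h)$. Projecting the equation for $\zeta$ onto $\Sigma$ shows that $\zeta$ converges uniformly to $e^{tZ}\zeta_*$, with $\zeta_*\in\Sigma$ and $\|\zeta_*\|=1$.

We will use the following fact.

**(O)** *If $\xi\in\Sigma$ and $\alpha(e^{tZ}\xi)=0$ on an interval, then $\xi=0$.*

Indeed, $e^{tZ}\xi$ is then a solution of $\dot\xi=-iH_0\xi$ on which $\ell$ vanishes, and (C1) applies. In particular, the analytic function $\bar\alpha(t)=\alpha(e^{tZ}\zeta_*)$ has finitely many zeros in $[0,T]$.

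*Step 2: the breaks.* Let $I$ be a closed interval on which $\bar\alpha\ne0$, say $\bar\alpha>0$. Since $\tau=o(\epsilon)$, an alternating pair of steps increases $z_n$ by $2\epsilon(\bar\alpha+o(1))$. A step with $s_n=0$ increases it by $\epsilon(\bar\alpha+o(1))$.

Let $n<n'$ be successive breaks in $I$. If $s_n=0$ or $n'-n$ is even, then $g_n+g_{n'}\ge c\epsilon$ by Lemma 2 iv). This can happen only $O(1)$ times. In the remaining case, (11) and $z_n,z_{n'}=O(\epsilon)$ force $s_n=1$ and $n'-n\ge c/\epsilon$. So $I$ contains $o(1/\tau)$ breaks.

Such intervals cover all but an arbitrarily small part of the window, so the whole window contains $o(1/\tau)$ breaks. Lemma 2 now gives the improved estimates
$$\sum|\delta_n|=o(\tau^2\epsilon),\qquad\sum g_n=o(\epsilon),\qquad w_n=w_0+o(\tau^2\epsilon).\tag{12}$$

Thus the first case does not occur at all. Moreover, $z_n$ is bounded, so a run without breaks in $I$ has length $O(1/\epsilon)$. The control on $I$ is therefore a succession of words $+,-,\dots,+$, of odd lengths $q_k$ between $c/\epsilon$ and $C/\epsilon$. Let $\zeta_k$ be the value of $\zeta$ at the start of the $k$th word, and put $\theta_k=\epsilon(q_k-1)$. By (12), $\ell(\zeta_k)=o(h\epsilon)$.

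*Step 3: a smooth return map.* With $\theta=\epsilon(q-1)$ and $\tau=\epsilon h$, we have $M_q=U_+e^{-ih\theta K(\tau)}$. The operator $U_+e^{-i\sigma K(\tau)}$ acts on the coordinate $x=\epsilon\zeta$ as
$$x\mapsto e^{-i\sigma H_0}x+\tau\mathcal G(x,\sigma,\tau),$$
where $\mathcal G$ is real-analytic and $\mathcal G(0,0,0)=-iSr$. Hence
$$\zeta_{k+1}=\zeta_k+h\Psi(\zeta_k,\theta_k;\epsilon,h),\qquad\Psi(\zeta,\theta;0,0)=-i\theta H_0\zeta-iSr,$$
with $\Psi$ real-analytic.

By the implicit function theorem, the equation $\ell(\Psi)=0$ has an analytic solution $\theta=\Theta(\zeta;\epsilon,h)$ near the limiting arc. Let $V$ be the corresponding value of $\Psi$. At $\epsilon=h=0$ we have $\Theta=Sb_0/\alpha(\zeta)$, and $V=\Theta Z\zeta$ for $\zeta\in\Sigma$. Since $\ell(\zeta_k)=o(h\epsilon)$,
$$\theta_k=\Theta(\zeta_k)+o(\epsilon),\qquad\zeta_{k+1}=\zeta_k+hV(\zeta_k)+o(h\epsilon).\tag{13}$$

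Fix an integer $D>1/\gamma$. The operation $\varphi\mapsto[\varphi\circ(\mathrm{id}+hV)-\varphi]/h$ preserves analyticity in $(\zeta,\epsilon,h)$. So the $D$th differences of $\theta_k$ are $O(h^D)+o(\epsilon)=o(\epsilon)$. They also belong to $2\epsilon\mathbb Z$, and therefore vanish. Thus $\theta_k$ is a polynomial in $k$ of degree less than $D$.

*Step 4: the limit is stationary.* The variable $\kappa=kh$ converges to $\kappa(t)=\int_{\min I}^t\bar\alpha\,dt'/(Sb_0)$. By Step 3, $dt/d\kappa=Sb_0/\bar\alpha$ is a polynomial in $\kappa$. So $t=Q(\kappa(t))$ on $I$ for some polynomial $Q$.

The function $\kappa(t)$ is entire, so this identity holds on $\mathbb C$. Hence $\kappa$ is injective and therefore affine. It follows that $\bar\alpha$ is a nonzero constant, and (O) gives $Z\zeta_*=0$. We may now take $I$ to be the whole window.

*Step 5: the word length is constant.* Suppose not. Then two values of $\theta_k$ differ by at least $2\epsilon$. By (13), $\Lambda=\max_k\|\zeta_k-\zeta_0\|\ge c\epsilon$, while $\Lambda\to0$ by Step 4.

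The vectors $\xi_k=(\zeta_k-\zeta_0)/\Lambda$ have norm at most one. Summing (13) shows that $V(\zeta_0)/\Lambda$ is bounded; let $\eta\in\Sigma$ be its limit. Then $\xi_k$ converges to a curve $\xi(\kappa)\in\Sigma$ with
$$\xi'=\eta+\Theta_*Z\xi,\qquad\xi(0)=0,\qquad\max\|\xi\|=1,$$
where $\Theta_*=Sb_0/\alpha(\zeta_*)$.

The polynomials $(\theta_k-\theta_0)/\Lambda$ converge to $-\Theta_*\alpha(\xi)/\alpha(\zeta_*)$. So $\alpha(\xi')=\alpha(e^{\kappa\Theta_*Z}\eta)$ is a polynomial in $\kappa$. It is bounded on $\mathbb R$, hence constant, and (O) gives $Z\eta=0$. By (O), $\alpha$ is injective on $\ker Z$. Thus $\eta\in\mathbb R\zeta_*$ and $\xi=\kappa\eta$.

On the other hand, $(1-\mathrm{tr}(\Pi_+\rho))/\epsilon^2$ is analytic in $(\zeta,\epsilon,h)$ and equals $\|\zeta\|^2$ at $\epsilon=h=0$. By (12), its values at the points $\zeta_k$ differ by $o(h^2\epsilon)=o(\Lambda)$. Hence $\Re\langle\zeta_*,\xi\rangle=0$. This gives $\xi\equiv0$, a contradiction.

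*Step 6: time reversal.* We now have $q_k=q$ for all $k$, with $q\to\infty$ and $q\tau\to0$. Thus $M_q=e^{-iq\tau H'}$, where $H'\to H_0$. The matrix $H'$ is real, so $y(\phi')=0$ for its eigenstate $\phi'$ near $\rho_f$. Lemma 5 yields a word that starts with $y\le0$. But every word starts with $s_n=1$. ∎

**Theorem 9.** *Consider a real system (1) with the control (3), under (C1)–(C3). For every $\varepsilon>0$ and all small $\tau$, each trajectory with $F(0)\ge F_0$ satisfies $F(t)\ge1-\varepsilon$ for $t\ge C_\varepsilon/\tau$. For every $\gamma>0$ and all small $\tau$,*
$$\big(\tfrac14-o(1)\big)S^2\|r\|^2\tau^2\le\mathcal E(\tau)\le\tau^{2-\gamma}.$$

**Proof.** There are no traps, so the first claim follows from Theorem 7 ii). In particular, $1-w_n\le\epsilon_0^2$ for all large $n$.

Apply Proposition 8 on successive windows. The value of $w_n$ rises by a fixed positive amount per window while $1-w_n\ge\tau^{2-2\gamma}$. It never falls by more than $C\tau^2$ in a window. Eventually $1-w_n\le\tau^{2-2\gamma}+C\tau^2$, and so $\sqrt{1-F(t)}\le\tau^{1-\gamma}+C\tau$. Since $\gamma$ is arbitrary, the upper bound follows.

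By (5), $y(\Pi_\pm)=\pm\tau S\|r\|^2+O(\tau^2)$. So the alternating orbit obeys (3). Its infidelity at the sampling times is $\frac14S^2\|r\|^2\tau^2+O(\tau^3)$. ∎

### 5.2 Complex Hamiltonians

Define
$$\chi=\sum_{j,k\ne f}\frac{\lambda_j}{\lambda_k}\,\Im\big[(H_1)_{fj}(H_1)_{jk}(H_1)_{kf}\big].\tag{14}$$

**Theorem 10.** *Assume (C1) and $\chi\ne0$, and let $S>0$ be arbitrary. Let $q$ be a sufficiently large odd integer and $v=\mathrm{sgn}(\chi)S/q$. Then the eigenstate $\phi$ of $H(v)$ near the target is a trap for all small $\tau$. Consequently,*
$$\liminf_{\tau\to0}\mathcal E(\tau)>0.$$

**Proof.** Differentiating the formula for $a$ in (2) gives
$$J=2\Im\big(\langle r,\psi\rangle^*\langle H_0r,\psi\rangle\big)-2\Im\big(\psi_f^*\langle H_0r,H_1\psi\rangle\big).$$
The eigenvalue of $\phi$ is simple, and its eigenvector is $f-vH_0^{-1}r+O(v^2)$, with the inverse taken on $f^\perp$. Therefore
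$$J(\phi)=2v\,\Im\langle H_0r,H_1H_0^{-1}r\rangle+O(v^2)=2v\chi+O(v^2).$$
For large $q$ we have $J(\phi)>0$, $b(\phi)>0$ and $F_0<F(\phi)<1$. By Lemma 4, $\phi$ is a trap and $\mathcal E(\tau)\ge1-F(\phi)-C\tau$. ∎

**Corollary 11.** *For $N=3$, under (C1)–(C3), $\mathcal E(\tau)\to0$ if and only if the system is real.*

**Proof.** Choose the phases so that $r$ is real, and let $j,k$ be the two levels other than the target. Then
$$\chi=\Big(\frac{\lambda_j}{\lambda_k}-\frac{\lambda_k}{\lambda_j}\Big)r_jr_k\,\Im(H_1)_{jk}.$$
By (C1), this vanishes exactly when $H_1$ is real. Now apply Theorems 9 and 10. ∎

## 6 Two-level systems

For two levels, $\tau$ need not be small and no condition on $S$ is needed. As in [5], let the target be the excited state, let $\omega>0$ be the level spacing, and let $H_1=r\sigma_x$, where $r>0$ is now a number. Put
$$\Omega=\sqrt{\omega^2+4r^2S^2},\qquad\beta=\arctan\Big(\frac{2rS}{\Omega}\tan\frac{\Omega\tau}2\Big).$$

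**Theorem 12.** *For every $S>0$, $F_0\in(0,1)$ and $0<\tau<\pi/\Omega$, we have $\mathcal E(\tau)\le\frac94\beta^2$. For all but countably many of these $\tau$,*
$$\mathcal E(\tau)=\sin^2\beta .$$

**Proof.** The Bloch vector satisfies $\dot p=(2ru,0,\omega)\times p$, with $F=(1+p_3)/2$ and $y=rp_2$. Let $R_\pm$ be the one-step rotations for $u=\pm S$, and let $m_\pm=(0,\pm\sin\beta,\cos\beta)$.

A rotation by $\vartheta$ about a unit vector $n$ satisfies $Rp-p=\tan(\vartheta/2)\,n\times(Rp+p)$. This gives $R_\pm m_\pm=m_\mp$. During each step of this two-cycle, $p_2$ changes sign once, so $p_3$ first rises and then falls. The cycle therefore stays within the angle $\beta$ of the north pole.

Let $E=\mathrm{diag}[-1,-1,1]$, so that $R_-=ER_+E$. The rotation $G=ER_+$ fixes $m_+$. Its angle $\vartheta_G$ satisfies
$$|\cos(\vartheta_G/2)|=\frac\omega\Omega\sin\frac{\Omega\tau}2\in(0,1).$$
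So its order $\nu$ is at least $3$, and $\nu=\infty$ for all but countably many $\tau$.

Identify $p$ with $Ep$, and use the representative with $p_2\ge0$. If $p_2>0$, one step applies $G$. It then applies $E$ if the second coordinate has become negative, and we call this a *fold*. Let $d_n$ be the angle between the state and $m_+$. Then:

- a step with $u\neq0$ and no fold leaves $d_n$ unchanged;
- a fold increases $\cos d_n$ by $2\sin\beta$ times the new value of $p_2$;
- a step with $u=0$ increases $\cos d_n$ by $|p_1|\sin\beta\sin\omega\tau$.

Hence $d_n$ decreases to a limit $d$. Since $F(0)>0$, we have $d<\pi-\beta$. We claim that
$$d\le d_*:=\arctan\frac{\tan\beta}{\cos(\pi/\nu)}.$$

Suppose that $d>d_*$. On the circle of radius $d$ about $m_+$, the set $p_2<0$ is an open arc of the form $\cos\varphi>\tan\beta\cot d$. Its angular length exceeds $2\pi/\nu$, so every $G$-orbit on the circle enters it. Its two endpoints are exchanged by $E$ and have $p_1\ne0$.

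The increments of $\cos d_n$ tend to zero. So steps with $u=0$ eventually cease. By compactness, folds then occur with bounded gaps, and the states just after the folds approach the endpoints.

Consider a late fold that lands near an endpoint $e$, with the next fold $k$ steps later. By compactness, $G^ke\in\{e,Ee\}$, and none of $Ge,\dots,G^ke$ lies in the open arc. No periodic $G$-orbit avoids the arc. So $G^ke=Ee$, and $k$ is uniquely determined by $e$.

All later returns are therefore given by the single rotation $EG^k$, which fixes $e$. The distance to $e$ at these returns is constant and tends to zero. The state then equals $e$, where $u=0$. This contradiction proves the claim.

It follows that $\mathcal E(\tau)\le\sin^2\big((\beta+d_*)/2\big)$. We always have $d_*\le2\beta$, and $d_*=\beta$ when $\nu=\infty$. In the latter case, an orbit on a circle of radius $d<\beta$ never folds and is dense on that circle. It can be started at polar angle $\beta-d$, and it repeatedly approaches polar angle $\beta+d$. Letting $d\uparrow\beta$ gives equality. ∎

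## 7 Examples

### 7.1 Two-level system

The first example in [5] has $\omega=0.4$, $r=1$, $S=0.2$ and initial Bloch vector $(\sqrt5/3,0,-2/3)$. The ideal law makes a half-turn about the axis $(1,0,1)$. It then stalls at the fidelity $(3+\sqrt5)/6\approx0.873$.

With $\tau=0.01$ we have $\beta\approx0.002$. By Theorem 12, the sampled law brings the infidelity permanently below $10^{-5}$, from every initial state other than the ground state.

### 7.2 Three-level system

The second example in [5] has $S=0.1$ and the middle level as target. After our normalization, it is the case $\mu=0$ of
$$H_0=\mathrm{diag}[-0.3,\,0,\,0.6],\qquad H_1=\begin{bmatrix}0&1&i\mu\\1&0&1\\-i\mu&1&0\end{bmatrix}.$$
Condition (C1) holds. Let $\mu=0$. For $v\ne0$, no eigenvector of $H(v)$ is orthogonal to $f$. The eigenvalues form an arithmetic progression only if their mean $0.1$ is one of them, which requires $v^2=0.2$. So (C2) holds.

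If $y\equiv b\equiv0$ and $F>0$, then $\psi_1+\psi_3=\pm\sqrt2\,\psi_2$. Differentiating once gives $\psi_1=2\psi_3$. Differentiating again gives $|u|=0.6\sqrt2>S$. So (C3) holds for every $F_0>0$, and Theorem 9 gives $\mathcal E(\tau)=\tau^{2+o(1)}$.

For any real $\mu\ne0$, however, $\chi=3\mu/2\neq0$. By Theorem 10, an arbitrarily weak imaginary coupling between the two other levels creates a fidelity plateau that no increase of the sampling rate removes.

## 8 Conclusions

This paper has analyzed the high-frequency oscillation of single-field bang-bang Lyapunov control when it is generated by a clock. Under (C1)–(C3) and for small $\tau$, the oscillation carries the state toward the target on the time scale $1/\tau$. The only obstacles are periodic orbits at odd fractions of the field bound. Time-reversal symmetry excludes them and yields a worst-case final infidelity of $\tau^{2+o(1)}$. They are present whenever $\chi\ne0$.

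Several questions remain open. We have shown that each trap captures an open set of initial states, but have not determined the size of its basin. We do not know whether the $o(1)$ in the exponent can be removed for $N\ge3$. Systems with several control fields are also left for further research.
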